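\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newcounter{remctr}
\numberwithin{remctr}{section}
\newenvironment{rem}[1]{\par\medskip\refstepcounter{remctr}\noindent
\textbf{Remark \theremctr}\ (#1)\ }{\hfill$\diamond$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}

\title{Post-selection Inference When the Discarded Covariates\\ Are Not Reported}
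\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The post-selection confidence regions of \citet{K18} can be calibrated by a reader who sees only the selected model and the number $p$ of candidate covariates. We ask how small such a \emph{stand-alone} region can be. Our lower bounds concern inclusion and hold at each individual model: a valid region must cover each point of an explicit set with asymptotic probability at least $1-\alpha$. Let the model size $s$ satisfy $s=p^{o(1)}$ and $s\log p=o(n)$.

Consider first fixed standardized covariates, Gaussian errors of known variance, and regions built from the Gram matrix and the least squares estimate. The parallelepiped of Kuchibhotla et al.\ is then optimal up to a factor $\lambda^{-1/2}$, where $\lambda$ is the least eigenvalue of the selected Gram matrix. We cut off corners of the parallelepiped by means of reverse hypercontractivity. The resulting region is valid for every design, and it is optimal to first order at every block-equicorrelated model with $\lambda$ bounded below. For two covariates with correlation $\rho$, the shortest interval has half-length asymptotic to $\{2\log p\,(1+3|\rho|)/(1+|\rho|)\}^{1/2}$ standard errors.

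For i.i.d.\ random covariates we construct a region that is valid under a moment condition, without a linear model. It replaces a cube of radius $1+\norm{\beta}_1$ by, roughly, the sum of a unit cube and a Euclidean ball of radius $\norm{\beta}_1$. At well-conditioned Gaussian models it is optimal up to a constant factor, which can be brought arbitrarily close to one as the covariance approaches the identity.
\end{abstract}

\section{Introduction and Motivation}

\subsection{Motivation of the Problem}

A published regression shows the covariates that survived the analysis. Those that were tried and dropped, which may include many alternative codings of the survivors, are seldom available. A reader who wants to correct the published coefficients for selection faces two obstacles:
\begin{enumerate}[label=\bfseries(P\arabic*),itemsep=0pt]
\item the selection rule is unknown, and
\item the discarded covariates are unknown, apart from a bound $p$ on the number of candidates.
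\end{enumerate}
The simultaneous intervals of \citet{Berk13} and \citet{BPS20} overcome (P1), but their critical value is a function of the entire design. \citet{K18} proposed instead the regions
\begin{equation}\label{eq:old}
\hat\cR_M=\bigl\{\theta:\ \norm{\hat\Sigma(M)(\hat\beta_M-\theta)}_\infty\le C^\Gamma+C^\Sigma\norm{\theta}_1\bigr\},
\end{equation}
where $\hat\Sigma(M)$ and $\hat\beta_M$ are the Gram matrix and the least squares estimate in model $M$. They observed that covariates outside $M$ enter \eqref{eq:old} only through the two quantiles $C^\Gamma$ and $C^\Sigma$. Under tail conditions a union bound replaces these by multiples of $\sqrt{\log p/n}$. In that form \eqref{eq:old} overcomes (P2) as well.

This raises a question that we have not found in the literature. \emph{Among all regions that a reader can compute under (P1) and (P2), is there a smallest one, and is it \eqref{eq:old}?}

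Without (P2) the question has no useful answer. An analyst who knows all the candidates can spend half of the error probability on one favorite model, so no family of regions is smallest at every model. One then has to compare summaries such as volume, as Kuchibhotla et al.\ do while noting that they lack a framework for optimality. The reader cannot have a favorite, because many of the unseen models may look just like the reported one. We show that this makes it possible to compare regions by inclusion, one model at a time.

\subsection{Overview}

Let $s$ be the size of the reported model and put $r_n=\sqrt{2\log p/n}$. For this summary assume $s=p^{o(1)}$ and $s\log p=o(n)$. The contributions are the following.
\begin{enumerate}
\item For fixed standardized covariates and standard Gaussian errors, consider regions computed from the Gram matrix $\Sigma$ and the estimate $\hat\beta$ of the reported model. Every valid region of this kind covers, with probability at least $1-\alpha-o(1)$, each $\theta$ for which $\Sigma(\beta-\theta)$ lies in $(1-o(1))r_n\cA(\Sigma)$. Here $\cA(\Sigma)$ is an explicit convex body that contains the cube of radius $\sqrt{\lambda_{\min}(\Sigma)}$. Thus \eqref{eq:old} is optimal in every direction up to the factor $\lambda_{\min}(\Sigma)^{-1/2}$.

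\item In the same setting, \eqref{eq:old} can be improved when covariates are correlated. A new maximal inequality for pairs gives a region that is valid in finite samples for every design. It yields intervals of half-length, to first order,
\[
r_n\sqrt{\norm{\Sigma^{-1}e_j}_1^2-4V_j(V_j-1)}
\qquad\text{in place of}\qquad r_n\norm{\Sigma^{-1}e_j}_1,
\]
where $V_j$ is the variance inflation factor and $\lambda_{\min}(\Sigma)$ is bounded below. The region and the intervals match the lower bound, constant included, at every block-equicorrelated model. This class contains all models with two covariates.

\item For i.i.d.\ random covariates we construct a region that needs only a moment condition. At well-conditioned Gaussian models it matches a lower bound over all functions of the selected data up to a constant factor. The factor can be made arbitrarily close to one near the identity covariance. If also $s^2\log p=o(n)$, the optimal half-length at such models is of order
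\[
r_n\bigl(\norm{\Sigma^{-1}e_j}_1+\norm{\beta}_1\bigr),
\qquad\text{whereas \eqref{eq:old} gives}\qquad
r_n\norm{\Sigma^{-1}e_j}_1\bigl(1+\norm{\beta}_1\bigr).
\]
The ratio of the two can be of order $\sqrt s$.
\end{enumerate}
We do not determine the smallest region at a general, strongly collinear model with three or more covariates. For such models our bounds leave a gap.

Section~\ref{sec:setup} formulates the problem and Section~\ref{sec:imit} gives the device behind the lower bounds. Sections~\ref{sec:fixed} and~\ref{sec:random} treat fixed and random covariates. Section~\ref{sec:disc} discusses the approach and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Notation and Problem Formulation}\label{sec:setup}

\subsection{Notation}

The $j$-th coordinate of a vector $v$ is $v(j)$, and $v(M)$ and $A(M)$ denote subvectors and principal submatrices. The unit balls of $\norm{\cdot}_2$ and $\norm{\cdot}_\infty$ are $B_2$ and $B_\infty$, and $e_j$ is the $j$-th basis vector. The support function of a convex set is $u\mapsto\sup_z u^\top z$, the supremum being over the set.

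The data are $\mathbf X\in\R^{n\times p}$ and $\mathbf Y\in\R^n$. Put $\hat\Sigma=\mathbf X^\top\mathbf X/n$ and $\hat\Gamma=\mathbf X^\top\mathbf Y/n$, with expectations $\Sigma$ and $\Gamma$. A model is a set $M\subseteq\{1,\dots,p\}$ with $\Sigma(M)$ nonsingular. Its estimate and its target solve
\[
\hat\Sigma(M)\hat\beta_M=\hat\Gamma(M),\qquad \Sigma(M)\beta_M=\Gamma(M).
\]
No linear model is assumed. When a single model is under discussion we drop $M$ from the notation and number its covariates $1,\dots,s$.

\subsection{Problem Formulation}

We consider two settings. In each, the reader receives a \emph{report} $D_M$.
\begin{description}
\item[(F)] The matrix $\mathbf X$ is non-random and its columns have norm $\sqrt n$. The response is $\mathbf Y=\mu+\varepsilon$, with $\mu\in\R^n$ arbitrary and $\varepsilon\sim N(0,I_n)$. The report is $D_M=(\hat\Sigma(M),\hat\Gamma(M))$.
\item[(R)] The observations $Z_i=(Y_i,X_i^\top)^\top$ are i.i.d., and the response is coordinate $0$. The report $D_M$ consists of $\mathbf Y$ and the columns of $\mathbf X$ in $M$.
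\end{description}
A \emph{stand-alone rule} is a map $\cR$, with measurable graph, from reports to subsets of $\R^s$. It may depend on $n,p,s$ and the fixed level $\alpha\in(0,1/2)$, but not on the labels in $M$. It is \emph{valid} over a class of data distributions if each member of the class satisfies
\begin{equation}\label{eq:valid}
\P\bigl(\beta_M\in\cR(D_M)\text{ for all models $M$ of size }s\bigr)\ge1-\alpha .
\end{equation}
By Theorem 3.1 of \citet{K18}, \eqref{eq:valid} is equivalent to coverage after every selection among these models. In (F) the class consists of all designs and all means. An interval for one coefficient is a rule whose values are slabs.

Asymptotic statements refer to sequences that satisfy the following condition.
\begin{description}
\item[(A)$(\gamma)$] As $n\to\infty$, we have $p\to\infty$, $s\le p^\gamma$ and $s\log p=o(n)$. Here $\gamma\in(0,1)$ is fixed.
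\end{description}
If $s=p^{o(1)}$, then $\gamma$ may be taken arbitrarily small.

\subsection{Alternative Approaches}

Critical values that use only the number of models appear in \citet{Berk13}, \citet{Zhang17} and \citet{BLP19}. They give stand-alone intervals, but they are of order $\sqrt{s\log p}$ whatever the reported Gram matrix may be. The Euclidean error bounds of \citet{K23} for random covariates carry the same factor. \citet{BBN18} obtain smaller critical values under a restricted isometry condition, and show by example that their rate is attained. That condition concerns all the candidates, so the reader cannot check it.

Conditional inference \citep{Lee16,NPW26} and locally simultaneous inference \citep{ZF24} use knowledge of the selection rule, which (P1) excludes.

\section{Lower Bounds by Imitation}\label{sec:imit}

Suppose that a report could have been produced by a search among models whose target is $\theta$. Then a valid rule cannot exclude $\theta$.

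\begin{prop}\label{prop:imit}
Let $\cR$ be valid over a class, and draw the data from a member of the class or from a mixture of members. Let $\hat M$ be any random model of size $s$ with $\beta_{\hat M}=\theta$ almost surely. If the law of $D_{\hat M}$ is within total variation distance $\eta$ of a law $Q$, then $Q(\theta\in\cR)\ge1-\alpha-\eta$.
\end{prop}
\begin{proof}
On the event in \eqref{eq:valid} we have $\theta\in\cR(D_{\hat M})$.
\end{proof}

The model $\hat M$ may depend on unobserved variables. We will choose it by rejection sampling, which is the usual way to simulate a channel in information theory \citep{HJMR10}.

\begin{lem}\label{lem:rej}
Let $W_1,\dots,W_q$ be i.i.d.\ with density $f$, let $Q$ have density $f_Q$, and let $B>0$. There is a randomized index $J$ such that the law of $W_J$ is within total variation distance $Q(f_Q>Bf)+e^{-q/B}$ of $Q$.
\end{lem}
\begin{proof}
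Put $E=\{f_Q\le Bf\}$ and $\pi=Q(E)$, and assume $\pi>0$. Accept each $W_i$ independently with probability $(\mathbf 1_Ef_Q/(Bf))(W_i)$. Let $J$ be the first accepted index, or $1$ if there is none. For every event $A$,
\[
\P(W_J\in A)\ge\frac{1-e^{-q\pi/B}}{\pi}\,Q(A\cap E)\ge(1-e^{-q/B})\,Q(A\cap E),
\]
where the last step uses the concavity of $\pi\mapsto1-e^{-q\pi/B}$.
\end{proof}

\begin{rem}{From Inclusion to Length and Volume}\label{rem:pratt}
Suppose each point of a set $A$ is covered with probability at least $1-\alpha-o(1)$. By Fubini's theorem, as in \citet{Pratt61}, the expected volume of the region is at least $1-\alpha-o(1)$ times the volume of $A$. Also, any two given points of $A$ are covered together with probability at least $1-2\alpha-o(1)$. This bounds the length of every interval from below.
\end{rem}

\section{Confidence Regions under Fixed Covariates}\label{sec:fixed}

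\subsection{Valid Confidence Regions}

In setting (F) we have $C^\Sigma=0$, and the stand-alone form of \eqref{eq:old} is the parallelepiped $\hat\beta+(1+o(1))r_n\Sigma^{-1}B_\infty$. We add constraints on pairs of coordinates. Let $p\ge3$, and put
\[
m=\lceil\log p\rceil,\qquad \ell=\sqrt{2\log\{2pm(m+1)/\alpha\}}=(1+o(1))\sqrt{2\log p}.
\]
For a correlation matrix $\Sigma$, let $\cP(\Sigma)$ be the set of vectors $z$ such that
\begin{equation}\label{eq:pairs}
a\sigma z(i)+(1-a)\sigma'z(j)\le\sqrt{1+4a(1-a)\min\{0,\sigma\sigma'\Sigma(i,j)\}}+\frac2m
\end{equation}
for all $i,j$, all $a\in[0,1]$ and all signs $\sigma,\sigma'\in\{\pm1\}$. This is a symmetric convex subset of $(1+2/m)B_\infty$. Define
\[
\hat\cR^\circ_M=\bigl\{\theta:\ \sqrt n\,\Sigma(M)(\hat\beta_M-\theta)\in\ell\,\cP(\Sigma(M))\bigr\}.
\]

\subsection{Validity of the Confidence Regions $\hat\cR^\circ_M$}

There are about $p^2$ pairs, but $\ell$ is the critical value for about $p$ statistics. The following inequality explains why this is enough.

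\begin{lem}\label{lem:pair}
Let $\mathcal V\subset\R^n$ be finite, $\varepsilon\sim N(0,I_n)$ and $L_x(z)=\exp(\ip xz-\norm x_2^2/2)$. For every $a\in[0,1]$,
\[
\E\max_{x,y\in\mathcal V}\ L_x(\varepsilon)^aL_y(\varepsilon)^{1-a}e^{-2a(1-a)\ip xy}\le|\mathcal V|.
\]
\end{lem}

The proof uses the reverse hypercontractive inequality of \citet{Borell82}; see also \citet{MOS13}. For a positive function $\phi$, write $\norm{\phi}_{L^t}=(\E\phi(\varepsilon)^t)^{1/t}$ and $T_\tau\phi(z)=\E\phi(\tau z+\sqrt{1-\tau^2}\,\varepsilon)$. The inequality states that
\begin{equation}\label{eq:borell}
\norm{T_\tau\phi}_{L^{t'}}\ge\norm{\phi}_{L^t}\qquad\text{if } t'<t<1\text{ and }0\le\tau\le\sqrt{(1-t)/(1-t')}.
\end{equation}

\begin{proof}
The case $a=1$ is the union bound, so by symmetry we may take $1/2\le a<1$. Put
\[
\tau=2a-1,\qquad b=\frac{1-a}a=\frac{1-\tau}{1+\tau},\qquad G=\sum_{y\in\mathcal V}L_y,\qquad F(z)=T_\tau G(-z).
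\]
Then $\E F(\varepsilon)=|\mathcal V|$. Since $L_y(z)e^{-2a\ip xy}=L_y(z-2ax)$, the maximum in the lemma is at most
\[
F(\varepsilon)^{1-a}\Bigl[\sum_{x\in\mathcal V}L_x(\varepsilon)\Bigl\{\frac{G(\varepsilon-2ax)}{F(\varepsilon)}\Bigr\}^b\Bigr]^a .
\]
By H\"older's inequality it suffices to show that each summand has expectation at most one.

Fix $x$ and put $\phi(z)=G(z-\tau x)$. The factor $L_x$ shifts $\varepsilon$ to $\varepsilon+x$. We have $G(\varepsilon+x-2ax)=\phi(\varepsilon)$ and $F(\varepsilon+x)=T_\tau\phi(-\varepsilon)$. So the expectation of the summand is
\[
\E\bigl[\{\phi(\varepsilon)/T_\tau\phi(-\varepsilon)\}^b\bigr].
\]
This equals one if $\tau=0$. If $\tau>0$, then $1/b=1/(1-\tau)+\tau/(1-\tau)$, and H\"older's inequality bounds it by
\[
\bigl\{\norm{\phi}_{L^{1-\tau}}\big/\norm{T_\tau\phi}_{L^{1-1/\tau}}\bigr\}^b .
\]
This is at most one by \eqref{eq:borell} with $t=1-\tau$ and $t'=1-1/\tau$.
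\end{proof}

\begin{thm}\label{thm:Fvalid}
In setting (F), for every $n$, every $p\ge3$, every design and every mean,
\[
\P\bigl(\beta_M\in\hat\cR_M^\circ\text{ for all models }M\bigr)\ge1-\alpha .
\]
Moreover, in a given model put $u=\Sigma^{-1}e_j$ and $V_j=u(j)$. Every $\theta\in\hat\cR^\circ$ satisfies
\begin{equation}\label{eq:interval}
|\theta(j)-\hat\beta(j)|\le\frac{\ell}{\sqrt n}\Bigl\{\sqrt{\norm u_1^2-4V_j(V_j-1)}+\frac{2\norm u_1}m\Bigr\}.
\end{equation}
\end{thm}
\begin{proof}
Let $\mathcal U$ consist of the columns of $\mathbf X/\sqrt n$ and their negatives. For $x,y\in\mathcal U$ put $H(a)=\{1+4a(1-a)\ip xy\}^{1/2}$. Apply Lemma~\ref{lem:pair} and Markov's inequality to $\mathcal V=(\ell/\eta)\,\mathcal U$, for each $a\in\{0,1/m,\dots,1\}$ and each $\eta\in\{1/m,\dots,1\}$. With probability at least $1-\alpha$, for all these $a,\eta$ and all $x,y\in\mathcal U$,
\[
\frac\ell\eta\ip{ax+(1-a)y}{\varepsilon}-\frac{\ell^2H(a)^2}{2\eta^2}\le\frac{\ell^2}2 .
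\]
Suppose $\ip xy\le0$. Then $H(a)\le1$, and we can choose $\eta\in[H(a),H(a)+1/m]$. This gives
\[
\ip{ax+(1-a)y}\varepsilon\le\ell\eta\le\ell\{H(a)+1/m\}.
\]
The left side is linear in $a$. The function $H(a)=\{1-|\ip xy|+(2a-1)^2|\ip xy|\}^{1/2}$ is $2$-Lipschitz. Interpolating between grid points therefore extends the bound to all $a\in[0,1]$, with $2/m$ in place of $1/m$.

The choice $a=1$, $y=-x$ gives $\ip x\varepsilon\le\ell(1+2/m)$ for all $x\in\mathcal U$, which handles the pairs with $\ip xy>0$. Hence $\mathbf X^\top\varepsilon/(\ell\sqrt n)$ satisfies \eqref{eq:pairs} for all $i,j\le p$. Its restriction to $M$ is $\sqrt n\,\Sigma(M)(\hat\beta_M-\beta_M)/\ell$, and the first claim follows.

For \eqref{eq:interval}, let $z\in\cP(\Sigma)$ and $a=V_j/\norm u_1$. The case $a=1$ is immediate, since then $u=e_j$. Otherwise put $\pi_l=|u(l)|/(\norm u_1-V_j)$ and $\sigma_l=\sgn u(l)$ for $l\ne j$. By \eqref{eq:pairs} and the concavity of the square root,
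\[
\frac{u^\top z}{\norm u_1}=\sum_{l\ne j}\pi_l\{az(j)+(1-a)\sigma_lz(l)\}
\le\Bigl\{1+\frac{4V_j}{\norm u_1^2}\sum_{l\neq j}u(l)\Sigma(j,l)\Bigr\}^{1/2}+\frac2m .
\]
The last sum equals $1-V_j$, because $(\Sigma u)(j)=1$.
\end{proof}

\subsection{Optimality}

Split $\Sigma$ into its irreducible diagonal blocks $\Sigma_b$, after a permutation if necessary. Typically there is only one block. Let $\lambda_b=\lambda_{\min}(\Sigma_b)$ and $\lambda=\min_b\lambda_b$, and define
\[
\cA(\Sigma)=\prod_b\bigl\{(\Sigma_b-\lambda_bI)^{1/2}w+\sqrt{\lambda_b}\,y:\ \norm w_2^2+\norm y_\infty^2\le1\bigr\}\ \supseteq\ \sqrt\lambda\,B_\infty .
\]
This convex body has support function
\[
h_\Sigma(u)=\sum_b\sqrt{u_b^\top\Sigma_bu_b+\lambda_b\bigl(\norm{u_b}_1^2-\norm{u_b}_2^2\bigr)} .
\]
Let $\P_{\Sigma,\beta}$ be the law of the report of a prespecified model with Gram matrix $\Sigma$ and target $\beta$. Under this law $\hat\beta\sim N(\beta,\Sigma^{-1}/n)$.

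\begin{thm}\label{thm:Flower}
Assume (A)$(\gamma)$ with $\gamma<1/4$, and fix $0<c<1-2\sqrt\gamma$. Every stand-alone rule $\cR$ that is valid in setting (F) satisfies
\[
\P_{\Sigma,\beta}(\theta\in\cR)\ge1-\alpha-o(1)\qquad\text{whenever}\quad\Sigma(\beta-\theta)\in c\,r_n\cA(\Sigma).
\]
The bound is uniform over nonsingular correlation matrices $\Sigma$ and over $\beta$ and $\theta$.
\end{thm}

The proof is in Appendix~\ref{app:Flower}. It builds a design with many copies of each reported covariate, in the manner of knockoffs \citep{BC15,GZ19}.

Call $\Sigma$ \emph{block-equicorrelated} if, after sign changes of the covariates, each block $\Sigma_b$ has a constant off-diagonal entry $\rho_b\in[0,1)$. Every nonsingular $2\times2$ correlation matrix has this form. At such matrices $\hat\cR^\circ$ excludes, to first order, every point that Theorem~\ref{thm:Flower} does not force it to cover.

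\begin{thm}\label{thm:Fexact}
If $\Sigma$ is block-equicorrelated, then
\[
\cP(\Sigma)\subseteq\Bigl(1+\frac2{m\sqrt\lambda}\Bigr)\cA(\Sigma).
\]
If also $p\to\infty$ and $\lambda$ is bounded away from zero, then for every fixed $C>1$,
\[
\P_{\Sigma,\beta}(\theta\in\hat\cR^\circ)\to0\qquad\text{uniformly over}\quad\Sigma(\beta-\theta)\notin C\,r_n\cA(\Sigma).
\]
\end{thm}
\begin{proof}
It suffices to prove the inclusion for one block, with correlation $\rho\ge0$ and $\lambda_b=1-\rho$. Let $z\in\cP(\Sigma)$ and $\norm u_1=1$, and let $a$ be the sum of the positive entries of $u$. By \eqref{eq:pairs},
\[
u^\top z\le a\max_iz(i)-(1-a)\min_jz(j)\le\sqrt{1-4a(1-a)\rho}+2/m .
\]
The entries of $u$ sum to $2a-1$, so
\[
h_\Sigma(u)^2=\rho(2a-1)^2+1-\rho=1-4a(1-a)\rho\ge\lambda .
\]
This proves the inclusion.

For the second claim, choose $u$ with $u^\top\Sigma(\beta-\theta)>Cr_nh_\Sigma(u)$. If $\theta\in\hat\cR^\circ$, then $u^\top\Sigma(\hat\beta-\theta)\le(1+o(1))r_nh_\Sigma(u)$. The difference $u^\top\Sigma(\hat\beta-\beta)$ is centered, with variance $u^\top\Sigma u/n\le h_\Sigma(u)^2/n$. Chebyshev's inequality finishes the proof.
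\end{proof}

\subsection{Further Remarks on the Confidence Regions $\hat\cR^\circ_M$}

\begin{rem}{The Shortest Intervals}
Let $\Sigma$ be equicorrelated with a fixed $\rho\in[0,1)$, and let $s=p^{o(1)}$ and $s\log p=o(n)$. For $u=\Sigma^{-1}e_j$, the computation above gives $h_\Sigma(u)^2=\norm u_1^2-4V_j(V_j-1)$. By Theorem~\ref{thm:Flower} and Remark~\ref{rem:pratt}, the interval \eqref{eq:interval} is therefore the shortest possible, to first order. Its half-length is asymptotic to
\[
\sqrt{2\log p}\,\sqrt{\frac{(1+t)^2-4\rho t}{1-\rho t}}\quad\text{standard errors},\qquad t=\frac{(s-1)\rho}{1+(s-2)\rho}.
\]
The second factor is less than $2$ for all $s$ and $\rho$. The corresponding factor for \eqref{eq:old} is $(1+t)/\sqrt{1-\rho t}$, which is unbounded as $\rho\to1$. For the Bonferroni correction over all models it is $\sqrt s$. When $s=2$ the optimal factor is $\sqrt{(1+3\rho)/(1+\rho)}$. At $\rho=1/2$ this equals $1.29$, against $1.73$ for \eqref{eq:old} and $1.41$ for Bonferroni.
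\end{rem}

\begin{rem}{Other Error Distributions}
The maximum in Lemma~\ref{lem:pair} is a convex function of $\varepsilon$. Theorem~\ref{thm:Fvalid} thus holds for every error vector that is dominated by $N(0,I_n)$ in the convex order. Examples are heteroscedastic or dependent centered Gaussian errors with covariance at most $I_n$.
\end{rem}

\begin{rem}{Related Ideas}
Choosing two covariates that jointly track the noise resembles the two-description problem of source coding \citep{Ozarow80}. Reverse hypercontractivity has been used to chain Gaussian projections in the analysis of graph partitioning algorithms \citep{Sherman09}. We have not seen Lemma~\ref{lem:pair} in either literature.
\end{rem}

\section{Confidence Regions under Random Covariates}\label{sec:random}

\subsection{Valid Confidence Regions}

For $\theta\in\R^s$ put $\nu_\theta=(1+\norm\theta_2^2)^{1/2}$. The role of the cube is now played by the convex body
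\begin{equation}\label{eq:K}
\cK_\theta=\Bigl\{\nu_\theta\,y+\Bigl(\sum_l|\theta(l)|\sqrt{1-y(l)^2}\Bigr)w:\ y\in B_\infty,\ w\in B_2\Bigr\}.
\end{equation}
Maximizing first over $w$ and then over each $y(l)$ gives its support function,
\[
k_\theta(u)=\sum_l\sqrt{\nu_\theta^2u(l)^2+\theta(l)^2\norm u_2^2}.
\]
In particular,
\begin{equation}\label{eq:cubeball}
\cK_\theta\ \subseteq\ \nu_\theta B_\infty+\norm\theta_1B_2\ \subseteq\ \sqrt2\,\cK_\theta .
\end{equation}

To obtain a region of this shape, we write the score as an integral of statistics that involve fewer and fewer covariates. Fix a model $M$, a vector $\theta$ and a unit vector $u$, both indexed by $M$. Put $u(0)=0$ and $v=(1,-\theta)/\nu_\theta$. For $l\in M$ let $\tau_l=\{u(l)^2+v(l)^2\}^{1/2}$. For $t\ge0$, soft-threshold the pairs $(u(l),v(l))$:
\[
(u_t(l),v_t(l))=(1-t/\tau_l)_+\,(u(l),v(l)),\qquad u_t(0)=0,\quad v_t(0)=v(0).
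\]
A pair with $\tau_l=0$ stays at zero. With dots denoting derivatives in $t$, define
\[
g_t(z)=-(\dot u_t^\top z)(v_t^\top z)-(u_t^\top z)(\dot v_t^\top z),\qquad m_t=\#\{l\in M:\tau_l>t\}.
\]
The function $g_t$ involves only the response and $m_t$ covariates. For all but finitely many $t$ we have $\norm{\dot u_t}_2^2+\norm{\dot v_t}_2^2=m_t$. Furthermore,
\begin{equation}\label{eq:path}
(u^\top z)(v^\top z)=\int_0^\infty g_t(z)\,dt,\qquad \nu_\theta\int_0^\infty m_t\,dt=k_\theta(u).
\end{equation}

Write $\sigma(g)$ for the standard deviation of $g(Z_1)$, and $\hat\sigma(g)$ for its empirical version with divisor $n$. Let $\hat D_M$ be the maximum of $1$ and the numbers $\hat\sigma(z(j)z(l))$ for $j,l\in M\cup\{0\}$. Fix $\delta\in(0,1]$ and set
\begin{gather*}
L=\log p+8\log(150s/\delta)+\log(10/\alpha),\qquad\bar r_n=\sqrt{2L/n},\\
\hat k_\theta(u)=(1+\delta)\,\nu_\theta\int_0^\infty\sqrt{m_t}\,\hat\sigma(g_t)\,dt+2\delta\hat D_M\,k_\theta(u).
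\end{gather*}
The region is
\[
\hat\cR^\star_M=\bigl\{\theta:\ u^\top\{\hat\Gamma(M)-\hat\Sigma(M)\theta\}\le\bar r_n\hat k_\theta(u)\text{ for all unit vectors }u\bigr\}.
\]
Under (A)$(\gamma)$ we have $1\le\bar r_n/r_n\le\sqrt{1+8\gamma}+o(1)$.

\subsection{Validity of the Confidence Regions $\hat\cR^\star_M$}

For $S\subseteq\{1,\dots,p\}$, let $\cG_S$ be the class of functions $(w_1^\top z)(w_2^\top z)+(w_3^\top z)(w_4^\top z)$, where each $w_i\in B_2$ is supported on $S\cup\{0\}$. We use one moment condition.
\begin{description}
\item[(M)$(K)$] For all $S$ with $|S|\le s$ and all $g\in\cG_S$, we have $\norm{g(Z_1)-\E g(Z_1)}_{L^4}\le K\{1+\sigma(g)\}$.
\end{description}
Every Gaussian law satisfies (M)$(3)$, whatever its covariance. Indeed, by hypercontractivity, the $L^4$ norm of a quadratic polynomial in Gaussian variables is at most three times its $L^2$ norm. By the Cauchy--Schwarz inequality, (M)$(4K_0^{1/4})$ holds if $\E(w^\top Z_1)^8\le K_0$ for all unit vectors $w$ with at most $s+1$ nonzero entries. So exponential moments are not needed.

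The following self-normalized form of Bernstein's inequality is proved by a standard truncation in Appendix~\ref{app:self}.

\begin{lem}\label{lem:self}
There is $c_0=c_0(\delta,K)>0$ with the following property. Let $g$ satisfy the inequality in (M)$(K)$, and let $0<x\le c_0n$. Then, with probability at least $1-4e^{-x}$,
\[
\Delta(g):=\Bigl|\frac1n\sum_{i=1}^ng(Z_i)-\E g(Z_1)\Bigr|\le\sqrt{2x/n}\,\{(1+\delta)\hat\sigma(g)+\delta\}.
\]
\end{lem}

\begin{thm}\label{thm:Rvalid}
In setting (R), assume (M)$(K)$ and $2sL\le c_0(\delta,K)\,n$. Then
\[
\P\bigl(\beta_M\in\hat\cR^\star_M\text{ for all models with }|M|\le s\bigr)\ge1-\alpha .
\]
\end{thm}
\begin{proof}
Put $\eta=\delta/(50s)$. For each $S$ with $1\le|S|\le s$, choose an $\eta$-net of the unit ball on $S\cup\{0\}$ with at most $(3/\eta)^{|S|+1}$ points. Restricting $w_1,\dots,w_4$ to this net gives a subclass $\cG_S'\subset\cG_S$ of size at most $(3/\eta)^{8|S|}$.

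Apply Lemma~\ref{lem:self} with $x=|S|L$ to each member of each $\cG'_S$. Apply it with $x=2L$ to each monomial $z(j)z(l)$ that lies in some $\cG_S$. The total failure probability is at most
\[
4\sum_{i\ge1}\frac{(\alpha/10)^i}{i!}+4(p+1)^2e^{-2L}\le\alpha .
\]
We work on the event that all these bounds hold.

Let $S\subseteq M$ be nonempty and let $g\in\cG_S$. Replace each $w_i$ by a nearest net point to get $g'\in\cG'_S$. Then $g-g'$ is a combination of monomials whose coefficients have absolute sum at most $4\eta(|S|+1)\le8\eta s$. Consequently
\[
\hat\sigma(g')\le\hat\sigma(g)+8\eta s\hat D_M,\qquad\Delta(g-g')\le8\eta s\cdot3\sqrt2\,\bar r_n\hat D_M .
\]
Since $8(2+3\sqrt2)<50$, we obtain
\[
\Delta(g)\le\bar r_n\sqrt{|S|}\,\{(1+\delta)\hat\sigma(g)+2\delta\hat D_M\}.
\]
Now take $\theta=\beta_M$ and any unit vector $u$. Apply the last bound to $g_t/\sqrt{m_t}$, with $S=\{l:\tau_l>t\}$, and integrate over $t$. By \eqref{eq:path}, the function $f(z)=(u^\top z)(v^\top z)$ satisfies $\nu_\theta\Delta(f)\le\bar r_n\hat k_\theta(u)$. The normal equations give $\E f(Z_1)=0$. Hence $\nu_\theta\Delta(f)=|u^\top\{\hat\Gamma(M)-\hat\Sigma(M)\beta_M\}|$, and so $\beta_M\in\hat\cR^\star_M$.
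\end{proof}

\subsection{Optimality}

We compare rules at a prespecified model that satisfies the next condition.
\begin{description}
\item[(G)] The response and the $s$ covariates have law $N(0,\Omega)$, with $\lambda I\preceq\Omega\preceq\Lambda I$. The bounds $\lambda\le1\le\Lambda$ may depend on $n$, and $\Lambda/\lambda=O(1)$.
\end{description}
Write $\P_\Omega$ for the law of its report, and put $\omega_\theta=\nu_\theta+2\norm\theta_2$. Note that $1\le\omega_\theta/\nu_\theta\le3$.

\begin{thm}\label{thm:Ropt}
Assume (A)$(\gamma)$ and (G), and fix $0<c<1-\sqrt\gamma$. The following hold uniformly in $\Omega$ and $\theta$.
\begin{enumerate}[label=(\alph*)]
\item Every stand-alone rule $\cR$ that is valid over centered Gaussian laws satisfies
\[
\P_\Omega(\theta\in\cR)\ge1-\alpha-o(1)\qquad\text{if}\quad\Sigma(\beta-\theta)\in\frac{c\lambda}{\omega_\theta}\,r_n\,\cK_\theta .
\]
\item The rule $\hat\cR^\star$ is valid over these laws for large $n$, and it satisfies
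\[
\P_\Omega(\theta\in\hat\cR^\star)\to0\qquad\text{if}\quad\Sigma(\beta-\theta)\notin(1+6\delta)\frac{\Lambda\omega_\theta}{\nu_\theta}\,\bar r_n\,\cK_\theta .
\]
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:Ropt}. Both conditions of membership force $\norm{\theta-\beta}_2=o(1)$, because $\cK_\theta\subseteq2\nu_\theta\sqrt s\,B_2$. The two multiples of $\cK_\theta$ therefore differ by a bounded factor. If $s=p^{o(1)}$ and $\Omega\to I$ in operator norm, then $\norm\beta_2\to0$. The factor can then be made arbitrarily close to one by the choice of $c$, $\gamma$ and $\delta$. This limit is not trivial, since $\norm\beta_1$ and $\norm{\Sigma^{-1}e_j}_1$ may still diverge.

The consequence for intervals is proved in Appendix~\ref{app:cor}.

\begin{cor}\label{cor:int}
In the setting of Theorem~\ref{thm:Ropt}, assume also $s^2\log p=o(n)$, and put $H_j=k_\beta(\Sigma^{-1}e_j)$.
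\begin{enumerate}[label=(\alph*)]
\item Any stand-alone interval for the $j$-th coefficient that is valid over centered Gaussian laws has half-length at least $c\lambda\omega_\beta^{-1}r_nH_j$, with $\P_\Omega$-probability at least $1-2\alpha-o(1)$.
\item With $\P_\Omega$-probability tending to one, every $\theta\in\hat\cR^\star$ satisfies $|\theta(j)-\hat\beta(j)|\le(1+6\delta)\Lambda\omega_\beta\bar r_nH_j$.
\end{enumerate}
\end{cor}

\begin{rem}{A Sum in Place of a Product}
By \eqref{eq:cubeball}, $H_j$ is of order $\norm{\Sigma^{-1}e_j}_1+\norm\beta_1$ under (G). The plug-in version of \eqref{eq:old} has $\norm{\hat\beta}_1$ in place of $\norm\theta_1$. Its projection has half-length $\norm{\hat\Sigma^{-1}e_j}_1(C^\Gamma+C^\Sigma\norm{\hat\beta}_1)$, where both quantiles are of order $r_n$. Condition (G) allows both $\ell_1$ norms to be of order $\sqrt s$. In that case the optimal half-length is of order $r_n\sqrt s$, while \eqref{eq:old} gives $r_ns$.
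\end{rem}

\begin{rem}{Related Ideas}
Upper bounds for bilinear processes of the form ``width of one factor times radius of the other, plus the reverse'' go back to \citet{Chevet78}. See \citet{Men16} for empirical product processes. The path \eqref{eq:path} is a way to obtain such a bound in studentized form and with the leading constant that Theorem~\ref{thm:Ropt} requires.
\end{rem}

\section{Discussion of the Current Approach}\label{sec:disc}

\citet{K18} ask whether post-selection inference has a deeper link with high-dimensional estimation. The body $\cK_\theta$ suggests one, which we offer as an interpretation. The gradient of the score $n^{-1}(\mathbf Xu)^\top(\mathbf Y-\mathbf X\theta)$ with respect to column $l$ is
\[
n^{-1}\{u(l)(\mathbf Y-\mathbf X\theta)-\theta(l)\mathbf Xu\}.
\]
At $\theta=\hat\beta$ the two terms are orthogonal. Let $\hat\varsigma^2$ be the mean squared residual. Moving every column by at most $\sqrt{2\log p}$ in Euclidean norm can then change the score, to first order, by
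\[
r_n\sum_l\sqrt{\hat\varsigma^2u(l)^2+\hat\beta(l)^2\,u^\top\hat\Sigma u}.
\]
Near the identity covariance this is $r_nk_{\hat\beta}(u)$. So choosing a covariate among $p$ candidates acts like an adversarial perturbation of its column of size $\sqrt{2\log p}$. Protection of least squares against such columnwise perturbations is known to produce the square-root lasso \citep{XCM10}.

The approach has limitations. The lower bounds do not apply to an analyst who uses the full design, and who may do better than the reader. In setting (F) they do not cover rules that use the residuals. In setting (R), validity is assumption-lean but optimality is proved only at Gaussian models. All optimality statements are of first order in $\log p$, and we have not tuned the lower-order terms in $\ell$ and $L$. Finally, \eqref{eq:interval} is in closed form and each constraint of $\hat\cR^\star$ is a one-dimensional integral, but we do not give an efficient algorithm for the projections of $\hat\cR^\star$.

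\section{Conclusions and Future Directions}\label{sec:concl}

Requiring that a region be computable from the reported model gives post-selection inference a notion of optimality by inclusion. By that standard, and at well-conditioned Gaussian models, the regions \eqref{eq:old} have the right shape for fixed covariates and can be polynomially too large for random covariates.

The main open problem is the smallest region at a general Gram matrix with $s\ge3$. Theorems~\ref{thm:Fvalid} and~\ref{thm:Flower} place it between $\cA(\Sigma)$ and $\cP(\Sigma)$. Closing the gap would seem to need a version of Lemma~\ref{lem:pair} for more than two vectors. It would also be useful to extend the thresholding path to other estimating equations with a linear predictor.

\begin{thebibliography}{99}\small

\bibitem[Bachoc et~al.(2018)]{BBN18}
Bachoc, F., Blanchard, G. and Neuvial, P. (2018). On the post selection inference constant under restricted isometry properties. \emph{Electron. J. Stat.} 12.

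\bibitem[Bachoc et~al.(2019)]{BLP19}
Bachoc, F., Leeb, H. and P\"otscher, B.~M. (2019). Valid confidence intervals for post-model-selection predictors. \emph{Ann. Statist.} 47.

\bibitem[Bachoc et~al.(2020)]{BPS20}
Bachoc, F., Preinerstorfer, D. and Steinberger, L. (2020). Uniformly valid confidence intervals post-model-selection. \emph{Ann. Statist.} 48.

\bibitem[Barber and Cand\`es(2015)]{BC15}
Barber, R.~F. and Cand\`es, E.~J. (2015). Controlling the false discovery rate via knockoffs. \emph{Ann. Statist.} 43.

\bibitem[Berk et~al.(2013)]{Berk13}
Berk, R., Brown, L., Buja, A., Zhang, K. and Zhao, L. (2013). Valid post-selection inference. \emph{Ann. Statist.} 41.

\bibitem[Borell(1982)]{Borell82}
Borell, C. (1982). Positivity improving operators and hypercontractivity. \emph{Math. Z.} 180.

\bibitem[Chevet(1978)]{Chevet78}
Chevet, S. (1978). S\'eries de variables al\'eatoires gaussiennes \`a valeurs dans $E\hat\otimes_\varepsilon F$. \emph{S\'eminaire sur la G\'eom\'etrie des Espaces de Banach}, \'Ecole Polytechnique.

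\bibitem[Gimenez and Zou(2019)]{GZ19}
Gimenez, J.~R. and Zou, J. (2019). Improving the stability of the knockoff procedure: multiple simultaneous knockoffs and entropy maximization. \emph{AISTATS}.

\bibitem[Harsha et~al.(2010)]{HJMR10}
Harsha, P., Jain, R., McAllester, D. and Radhakrishnan, J. (2010). The communication complexity of correlation. \emph{IEEE Trans. Inform. Theory} 56.

\bibitem[Kuchibhotla et~al.(2018)]{K18}
Kuchibhotla, A.~K., Brown, L.~D., Buja, A., George, E.~I. and Zhao, L. (2018). Valid post-selection inference in assumption-lean linear regression. arXiv:1806.04119. Revised version, with J.~Cai, in \emph{Ann. Statist.} 48 (2020).

\bibitem[Kuchibhotla et~al.(2023)]{K23}
Kuchibhotla, A.~K., Brown, L.~D., Buja, A., George, E.~I. and Zhao, L. (2023). Uniform-in-submodel bounds for linear regression in a model-free framework. \emph{Econometric Theory} 39.

\bibitem[Lee et~al.(2016)]{Lee16}
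Lee, J.~D., Sun, D.~L., Sun, Y. and Taylor, J.~E. (2016). Exact post-selection inference, with application to the lasso. \emph{Ann. Statist.} 44.

\bibitem[Maurer(2003)]{Maurer03}
Maurer, A. (2003). A bound on the deviation probability for sums of non-negative random variables. \emph{J. Inequal. Pure Appl. Math.} 4.

\bibitem[Mendelson(2016)]{Men16}
Mendelson, S. (2016). Upper bounds on product and multiplier empirical processes. \emph{Stochastic Process. Appl.} 126.

\bibitem[Mossel et~al.(2013)]{MOS13}
Mossel, E., Oleszkiewicz, K. and Sen, A. (2013). On reverse hypercontractivity. \emph{Geom. Funct. Anal.} 23.

\bibitem[Neufeld et~al.(2026)]{NPW26}
Neufeld, A., Perry, R. and Witten, D. (2026). Inference conditional on selection: a review. arXiv:2604.09779.

\bibitem[Ozarow(1980)]{Ozarow80}
Ozarow, L. (1980). On a source-coding problem with two channels and three receivers. \emph{Bell System Tech. J.} 59.

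\bibitem[Pratt(1961)]{Pratt61}
Pratt, J.~W. (1961). Length of confidence intervals. \emph{J. Amer. Statist. Assoc.} 56.

\bibitem[Rudelson(1999)]{Rud99}
Rudelson, M. (1999). Random vectors in the isotropic position. \emph{J. Funct. Anal.} 164.

\bibitem[Sherman(2009)]{Sherman09}
Sherman, J. (2009). Breaking the multicommodity flow barrier for $O(\sqrt{\log n})$-approximations to sparsest cut. \emph{FOCS}.

\bibitem[Vershynin(2012)]{Ver12}
Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}. Cambridge University Press.

\bibitem[Xu et~al.(2010)]{XCM10}
Xu, H., Caramanis, C. and Mannor, S. (2010). Robust regression and lasso. \emph{IEEE Trans. Inform. Theory} 56.

\bibitem[Zhang(2017)]{Zhang17}
Zhang, K. (2017). Spherical cap packing asymptotics and rank-extreme detection. \emph{IEEE Trans. Inform. Theory} 63.

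\bibitem[Zrnic and Fithian(2024)]{ZF24}
Zrnic, T. and Fithian, W. (2024). Locally simultaneous inference. \emph{Ann. Statist.} 52.

\end{thebibliography}

\appendix
\begin{center}APPENDIX\end{center}

\section{Proof of Theorem \ref{thm:Flower}}\label{app:Flower}

\emph{Step 1: a decomposition.} Fix $c_1$ with $c<c_1<1-2\sqrt\gamma$. We first find at most $2s$ vectors $v_g\in\R^s$ and numbers $t_g$ such that
\begin{equation}\label{eq:layers}
\Sigma(\beta-\theta)=r_n\sum_gt_gv_g,\qquad\Sigma_0:=\Sigma-\sum_gv_gv_g^\top\succ0,\qquad\sum_{g:\,v_g(l)\ne0}t_g^2\le c_1^2\quad\text{for all }l,
\end{equation}
where each of the last sums has at most two terms.

Consider a block $b$, and let $(w,y)$ represent its part of $\Sigma(\beta-\theta)/(cr_n)$ in the definition of $\cA(\Sigma)$. For each $l$ in the block, take the vector $(c/c_1)\sqrt{\lambda_b}\,e_l$ with coefficient $c_1y(l)$. If $w\ne0$, take also the vector $(c/c_1)(\Sigma_b-\lambda_bI)^{1/2}w/\norm w_2$ with coefficient $c_1\norm w_2$. Then $\sum_gv_gv_g^\top\preceq(c/c_1)^2\Sigma$, and \eqref{eq:layers} follows.

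\emph{Step 2: the design.} Put
\[
\gamma'=5\gamma/4,\qquad A_g=(|t_g|+\sqrt{\gamma'})^2<1,\qquad q_g=\lceil p^{A_g+\gamma/8}\rceil,\qquad N=\lfloor(n-s)/(2s)\rfloor .
\]
By (A)$(\gamma)$, $N/\log p\to\infty$. Choose mutually orthogonal subspaces of $\R^n$: one subspace $E_0$ of dimension $s$, and one subspace $E_g$ of dimension $N$ for each $g$. Let $f_1,\dots,f_s\in E_0$ have Gram matrix $\Sigma_0$. Let $x_{g,1},\dots,x_{g,q_g}$ be independent uniform unit vectors in $E_g$. For a choice of indices $J=(J_g)_g$, define the columns
\[
\sqrt n\Bigl(f_l+\sum_gv_g(l)\,x_{g,J_g}\Bigr),\qquad l=1,\dots,s .
\]
For every $J$ they have norm $\sqrt n$ and form a model $M(J)$ with Gram matrix $\Sigma$.

The $l$-th column depends on at most two of the indices $J_g$. By \eqref{eq:layers}, the total number of columns is at most
\[
4s\,p^{(c_1+\sqrt{2\gamma'})^2+\gamma/4}\le4p^{(c_1+2\sqrt\gamma)^2}\le p
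\]
for large $p$. List the columns in order of $l$, and add arbitrary columns of norm $\sqrt n$ to reach $p$.

Since $\Sigma_0\succ0$, there is $\mu\in E_0$ with $\ip{f_l}\mu=\sqrt n(\Sigma\theta)(l)$ for all $l$. With this mean, every $M(J)$ has target $\theta$. Writing $W_{g,i}=\ip{x_{g,i}}\varepsilon$, we have
\begin{equation}\label{eq:sel}
\sqrt n\,\Sigma(\hat\beta_{M(J)}-\theta)=(\ip{f_l}\varepsilon)_{l\le s}+\sum_gW_{g,J_g}v_g .
\end{equation}

\emph{Step 3: the selection.} Condition on $\varepsilon$, and let $R_g$ be the norm of its projection on $E_g$. By the chi-square tail bound, $|R_g^2/N-1|\le4\sqrt{\log p/N}=o(1)$ for all $g$, except with probability at most $4sp^{-2}$.

Given $\varepsilon$, the variables $W_{g,i}$ are independent. Their density is
\[
f(x)=C_NR_g^{-1}(1-x^2/R_g^2)_+^{(N-3)/2},\qquad C_N\sim\sqrt{N/(2\pi)} .
\]
Therefore $f(x)\ge p^{-A_g-o(1)}$ on $\{x^2\le2A_g\log p\}$, uniformly in $g$. The law $Q_g=N(t_g\sqrt{2\log p},1)$ has density at most one, and it gives this set mass at least $1-2p^{-\gamma'}$.

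Apply Lemma~\ref{lem:rej} with $B=p^{A_g+\gamma/16}$, separately for each $g$. This gives indices $J_g$ such that the joint law of $\varepsilon$ and $(W_{g,J_g})_g$ is within total variation distance
\[
4sp^{-2}+2s\{2p^{-\gamma'}+\exp(-p^{\gamma/16})\}=o(1)
\]
of $N(0,I_n)\otimes\bigotimes_gQ_g$. Under this product law, \eqref{eq:layers} shows that the right side of \eqref{eq:sel} is $N(\sqrt n\,\Sigma(\beta-\theta),\Sigma)$. That is, the report has law $\P_{\Sigma,\beta}$. Proposition~\ref{prop:imit}, applied to the mixture over the random design, completes the proof. None of the error terms depends on $\Sigma$, $\beta$ or $\theta$. \qed

\section{Proof of Lemma \ref{lem:self}}\label{app:self}

We may assume $\E g=0$. Write $\sigma=\sigma(g)$, $A=1+\sigma$ and $y=x/n$. Let bars denote sample means, and put $S=(\overline{g^2})^{1/2}$. Set $\eta=\delta/14$, $B=\eta A/\sqrt y$ and $g'=g\mathbf 1\{|g|\le B\}$. Throughout, $y\le c_0$ is small in terms of $\delta$ and $K$.

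First, Bernstein's inequality gives $|\overline{g'}-\E g'|\le\sigma\sqrt{2y}+\eta A\sqrt y$, except with probability $2e^{-x}$. Also $|\E g'|\le K^4A^4/B^3\le\eta A\sqrt y$.

Second, the number $N$ of observations with $|g|>B$ is binomial with mean at most $K^4xy/\eta^4$. Chernoff's bound gives
\[
\P(N\ge\eta^2x)\le(eK^4y/\eta^6)^{\eta^2x}\le e^{-x}.
\]
Outside this event, the Cauchy--Schwarz inequality gives $|\bar g-\overline{g'}|\le S\sqrt{N/n}\le\eta S\sqrt y$.

Third, i.i.d.\ nonnegative variables $U_i$ satisfy $\P(\bar U\le\E U-t)\le\exp\{-nt^2/(2\E U^2)\}$ \citep{Maurer03}. Take $U=g^2$. Except with probability $e^{-x}$,
\[
\sigma^2\le S^2+K^2A^2\sqrt{2y}\le S^2+\eta^2A^2 .
\]
Then $\sigma\le S+\eta A$, and hence $A\le2(1+S)$.

Combining the three bounds,
\[
|\bar g|\le\sqrt{2y}\,(\sigma+2\eta A+\eta S)\le\sqrt{2y}\,\{(1+\delta/2)S+\delta/2\}.
\]
Finally $S\le\hat\sigma(g)+|\bar g|$. Solving for $|\bar g|$ gives the claim when $c_0$ is small enough. \qed

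\section{Proof of Theorem \ref{thm:Ropt}}\label{app:Ropt}

\subsection{Part (a)}

Fix $c<c_1<c_2<1-\sqrt\gamma$, and write $\nu=\nu_\theta$ and $\omega=\omega_\theta$. By \eqref{eq:K}, there are $y\in B_\infty$ and $w\in B_2$ such that
\[
\Gamma-\Sigma\theta=\frac{c\lambda r_n}{\omega}\,x,\qquad x=\nu y+\Bigl(\sum_l|\theta(l)|\bar y(l)\Bigr)w,\qquad\bar y(l)=\sqrt{1-y(l)^2}.
\]
We have $\norm x_2\le\omega\sqrt s$, so $\norm{\theta-\beta}_2\le r_n\sqrt s=o(1)$. Since $\norm\beta_2^2\le\Lambda/\lambda$, it follows that $\omega=O(1)$ and $r_n\norm\theta_1=o(1)$.

The numbering of the covariates will only determine the order in which they are selected. We may therefore assume $|w(1)|\ge\dots\ge|w(s)|$, so that $|w(j)|\le j^{-1/2}$.

\emph{Step 1: a triangular perturbation.} Define a strictly lower triangular $s\times s$ matrix by
\[
U(l,j)=-\sgn(\theta(l))\,\bar y(l)\,w(j),\qquad j<l .
\]
Its $l$-th row has norm at most $\bar y(l)$. The vector $x'=x+(U+U^\top)\theta$ has entries
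\[
x'(j)=\nu y(j)+w(j)\sum_{l\le j}|\theta(l)|\bar y(l)+(U\theta)(j).
\]
Each of the last two terms is at most $\norm\theta_2$ in absolute value. Hence
\begin{equation}\label{eq:row}
\sqrt{x'(l)^2+\bar y(l)^2}\le\nu+2\norm\theta_2=\omega\qquad\text{for all }l .
\end{equation}

Put
\[
d=\frac\lambda{(1+r_n\sqrt s)^2},\qquad\kappa=\frac{c\lambda r_n}{\omega d},\qquad x''=x'+\kappa UU^\top\theta .
\]
The entries of $UU^\top$ are at most one in absolute value, so $\norm{x''-x'}_\infty\le\kappa\norm\theta_1=o(1)$. Likewise $\kappa\theta^\top x''=o(1)$. The equation $t(1-t\kappa\theta^\top x'')=1$ thus has a root $t=1+o(1)$. The vector $b=t\kappa x''$ satisfies $b(1-b^\top\theta)=\kappa x''$. Set
\[
T=\begin{pmatrix}0&0\\ b&\kappa U\end{pmatrix},\qquad\Omega^0=\Omega-d\,(T+T^\top+TT^\top).
\]
By \eqref{eq:row}, for large $n$ each row of $T$ has norm at most $(1+o(1))\kappa\omega\le c_1r_n$. In particular $\norm T_{op}\le r_n\sqrt s$.

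The last $s$ coordinates of $(T+T^\top+TT^\top)(1,-\theta^\top)^\top$ are
\[
b(1-b^\top\theta)-\kappa(U+U^\top)\theta-\kappa^2UU^\top\theta=\kappa x=(\Gamma-\Sigma\theta)/d .
\]
So $\theta$ solves the normal equations of $\Omega^0$. Moreover, by the choice of $d$,
\[
\Omega^0-dI=\Omega-d(I+T)(I+T)^\top\succeq0 .
\]

\emph{Step 2: the candidates.} Let $V_0,\dots,V_s\in\R^n$ be the columns of a matrix with i.i.d.\ $N(0,\Omega^0-dI)$ rows. Let $q=\lfloor p/s\rfloor$. Let $W_0$ and $W_{l,i}$, for $l\le s$ and $i\le q$, be further independent $N(0,I_n)$ vectors.

Take the response $V_0+\sqrt d\,W_0$ and the covariates $V_l+\sqrt d\,W_{l,i}$. Group the covariates by $l$, list the groups in the original order of the reported covariates, and add independent standard Gaussian columns to reach $p$. This is an i.i.d.\ sample from a centered Gaussian law. Every model that takes one covariate from each group has covariance $\Omega^0$, and hence target $\theta$.

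\emph{Step 3: the selection.} Put $\zeta_0=W_0$. For $l=1,\dots,s$ in turn, let
\[
\mu_l=\sum_{0\le j<l}T(l,j)\,\zeta_j .
\]
Choose $J_l$ by applying Lemma~\ref{lem:rej} to $W_{l,1},\dots,W_{l,q}$, with $Q=N(\mu_l,I_n)$ and $B=p^{1-\gamma'}$, where $\gamma'=(1-c_2)^2>\gamma$. Then put $\zeta_l=W_{l,J_l}-\mu_l$. The selection does not involve $V_0,\dots,V_s$.

Compare this with the ideal process, in which each $W_{l,J_l}$ has conditional law exactly $N(\mu_l,I_n)$. In the ideal process $\zeta_0,\dots,\zeta_s$ are independent $N(0,I_n)$ vectors, and the selected noise is obtained from them by applying $I+T$ to each observation. The selected data then have i.i.d.\ centered Gaussian rows with covariance
\[
\Omega^0-dI+d(I+T)(I+T)^\top=\Omega .
\]

The total variation distance between the two processes is at most the sum over $l$ of the expected distances between their $l$-th transition kernels. The expectations may be taken under the ideal process. There $\norm{\mu_l}_2$ is at most $c_1r_n$ times a $\chi_n$ variable. So $\norm{\mu_l}_2\le c_2\sqrt{2\log p}$, except with probability $e^{-c'n}$ for some fixed $c'>0$.

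Suppose that this bound holds. Under $Q$, the log likelihood ratio against $N(0,I_n)$ is distributed as $\norm{\mu_l}_2^2/2+\norm{\mu_l}_2N(0,1)$. Except with probability $p^{-\gamma'}$, it is at most
\[
(c_2^2+2c_2\sqrt{\gamma'})\log p=(1-\gamma')\log p=\log B .
\]
Since $q\ge p^{1-\gamma}/2$, the total distance is at most
\[
s\bigl\{e^{-c'n}+p^{-\gamma'}+\exp(-p^{\gamma'-\gamma}/2)\bigr\}=o(1).
\]
Proposition~\ref{prop:imit} completes the proof. \qed

\subsection{Part (b)}

Validity follows from Theorem~\ref{thm:Rvalid} with $K=3$, because $sL=o(n)$.

For the size, we first bound $\sigma(g_t)$. Put $\phi=\norm\theta_2/\nu_\theta$, so that $\omega_\theta/\nu_\theta=1+2\phi$. We have $g_t(z)=-z^\top Nz$ with $N=\dot u_tv_t^\top+u_t\dot v_t^\top$. Under (G),
\[
\sigma(g_t)^2=\tfrac12\norm{\Omega^{1/2}(N+N^\top)\Omega^{1/2}}_F^2\le\Lambda^2(\norm N_F^2+\operatorname{tr}N^2).
\]
Dropping the subscript $t$ and expanding,
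\[
\norm N_F^2+\operatorname{tr}N^2=\norm{\dot u}_2^2\norm v_2^2+\norm u_2^2\norm{\dot v}_2^2+\ip{\dot u}v^2+\ip u{\dot v}^2+2\ip{\dot u}u\ip v{\dot v}+2\ip uv\ip{\dot u}{\dot v}.
\]
The first two terms sum to at most $m_t$. The vectors $u_t,\dot u_t,\dot v_t$ vanish at coordinate $0$, and the other coordinates of $v_t$ have norm at most $\phi$. Also $\ip{u_t}{\dot v_t}=\ip{\dot u_t}{v_t}$. So the remaining terms sum to at most $2\phi^2m_t+4\phi\norm{\dot u_t}_2\norm{\dot v_t}_2\le(2\phi^2+2\phi)m_t$. Thus
\begin{equation}\label{eq:var}
\sigma(g_t)\le\Lambda(1+2\phi)\sqrt{m_t}.
\end{equation}

Next, $\hat D^2\le\max\{1,\max_jn^{-1}\sum_iZ_i(j)^4\}$. By Chebyshev's inequality, $\hat D\le2\Lambda$ except with probability $96(s+1)/n=o(1)$.

Now let $\theta$ be as in the statement. There is a non-random unit vector $u$ with
\[
u^\top(\Gamma-\Sigma\theta)>(1+6\delta)\Lambda(1+2\phi)\,\bar r_nk_\theta(u).
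\]
Let $S_t^2$ be the sample mean of $(g_t-\E g_t)^2$. Then $\hat\sigma(g_t)\le S_t$, and
\[
\E\{\hat\sigma(g_t)-\sigma(g_t)\}_+\le\bigl(\E|S_t^2-\sigma(g_t)^2|\bigr)^{1/2}\le3n^{-1/4}\sigma(g_t).
\]
Multiply by $\sqrt{m_t}$, integrate over $t$, and use Markov's inequality. Together with \eqref{eq:path} and \eqref{eq:var}, this gives
\begin{equation}\label{eq:khat}
\hat k_\theta(u)\le\{1+5\delta+o_p(1)\}\,\Lambda(1+2\phi)\,k_\theta(u).
\end{equation}
Finally, $u^\top(\hat\Gamma-\hat\Sigma\theta)$ has mean $u^\top(\Gamma-\Sigma\theta)$ and standard deviation at most $\Lambda\nu_\theta\sqrt{2/n}$. This is $o(\bar r_nk_\theta(u))$, because $k_\theta(u)\ge\nu_\theta$. So the constraint indexed by $u$ is violated with probability tending to one, uniformly in $\Omega$ and $\theta$. \qed

\section{Proof of Corollary \ref{cor:int}}\label{app:cor}

The triangle inequality and $k_\beta(u)\ge\norm u_1\ge\norm u_2$ give
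\begin{equation}\label{eq:lip}
|k_\theta(u)-k_\beta(u)|\le\norm{\theta-\beta}_2\norm u_1+\norm{\theta-\beta}_1\norm u_2\le2\norm{\theta-\beta}_1\,k_\beta(u).
\end{equation}

\emph{Part (a).} Choose $x\in\cK_\beta$ with $e_j^\top\Sigma^{-1}x=H_j$, and put $\theta_\pm=\beta\pm c\lambda\omega_\beta^{-1}r_n\Sigma^{-1}x$. Then $\norm{\theta_\pm-\beta}_1\le sr_n=o(1)$. By \eqref{eq:lip}, $\cK_\beta\subseteq(1+o(1))\cK_{\theta_\pm}$. Also $\omega_{\theta_\pm}/\omega_\beta\to1$. So Theorem~\ref{thm:Ropt}(a), with a slightly larger $c$, applies to both points. Remark~\ref{rem:pratt} gives the claim.

\emph{Part (b).} We use the following inequality of \citet{Rud99}, in the form given in Theorem 5.48 of \citet{Ver12}. If $W_1,\dots,W_n$ are i.i.d.\ in $\R^d$ with $\E W_1W_1^\top=I$, then
\[
\E\Bigl\lVert\frac1n\sum_iW_iW_i^\top-I\Bigr\rVert_{op}\le C(\sqrt\eta+\eta),\qquad\eta=\frac{\log(2d)}n\,\E\max_i\norm{W_i}_2^2 .
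\]
Put $G_i=\Omega^{-1/2}Z_i$. Let $W_i$ list the products $G_i(j)G_i(l)$ for $j<l$ and the variables $(G_i(j)^2-1)/\sqrt2$. Then $\E\max_i\norm{W_i}_2^2=O((s+\log n)^2)$, so $\eta\to0$.

Every centered quadratic form in $Z_i$ is linear in $W_i$. Hence $\hat\sigma(g)\le(1+o_p(1))\sigma(g)$ simultaneously for all quadratic forms $g$. Therefore \eqref{eq:khat} holds simultaneously for all $u$ and $\theta$. By homogeneity, every $\theta\in\hat\cR^\star$ satisfies
\begin{equation}\label{eq:all}
|u^\top\hat\Sigma(\hat\beta-\theta)|\le\{1+5\delta+o_p(1)\}\frac{\Lambda\omega_\theta}{\nu_\theta}\,\bar r_nk_\theta(u)\qquad\text{for all }u\in\R^s .
\end{equation}

The sample second moment matrix of the $Z_i$ is within $O_p(\sqrt{s/n})$ of $\Omega$ in operator norm. Also $k_\theta(u)\le2\nu_\theta\sqrt s\norm u_2$. So \eqref{eq:all} gives $\norm{\theta-\beta}_2=O_p(\bar r_n\sqrt s)\,\nu_\theta$. Since $\nu_\theta\le\nu_\beta+\norm{\theta-\beta}_2$, we conclude that $\norm{\theta-\beta}_1=O_p(s\bar r_n)=o_p(1)$, uniformly over $\theta\in\hat\cR^\star$.

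Now take $u=\hat\Sigma^{-1}e_j$ in \eqref{eq:all}, and put $u_0=\Sigma^{-1}e_j$. We have $\norm{u-u_0}_1=O_p(s/\sqrt n)=o_p(1)$ and $\norm{u_0}_2\ge1/\Lambda$. By \eqref{eq:cubeball},
\[
k_\beta(u-u_0)\le(\nu_\beta+\norm\beta_1)\norm{u-u_0}_1=o_p(H_j).
\]
Together with \eqref{eq:lip}, this gives $k_\theta(u)\le(1+o_p(1))H_j$. Finally $\omega_\theta/\nu_\theta\le(1+o_p(1))\omega_\beta$, and the claim follows. \qed

\end{document}
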